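# A Short Proof of Active Set Identification in a Noninterior Continuation Method for the P-Matrix LCP

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xiu and Zhang (J. Global Optim. 26 (2003) 183) studied a noninterior continuation method for linear complementarity problems with a P-matrix and a nondegenerate solution. They showed that it finds the optimal active set within $O(\rho\log(\beta_0\mu_0/\tau))$ Newton iterations. We give a short, self-contained proof, in which one inequality for P-matrices bounds both the Newton direction and the distance to the solution. The proof yields explicit constants and replaces the factor $\beta_0$ by an additive term. For P-matrix problems without nondegeneracy, it shows that one linear system still gives the exact solution after an explicit number of iterations. Throughout, the method is continued when an iterate lands exactly on the central path; an example shows that this is necessary.

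**AMS subject classifications:** 90C33; 65H10

**Key words:** Linear complementarity, P-matrix, Noninterior continuation method, Optimal active set, Error bound

## 1. Introduction

For $M\in R^{n\times n}$ and $q\in R^n$, the linear complementarity problem (LCP) asks for a pair $w=(x,y)\in R^{2n}$ with

$$y=Mx+q,\qquad x\ge 0,\quad y\ge 0,\quad x^Ty=0. \tag{1.1}$$

Noninterior continuation methods [4, 12] apply Newton's method to a smoothed form of (1.1) while driving a smoothing parameter $\mu$ to zero. Their iterates generally reach the solution only in the limit. Once it is known which variables vanish there, however, a linear system finishes the computation. It is therefore useful to know how many iterations are needed to obtain this information.

Bounds on the work needed for an approximate solution were given by Hotta, Inaba and Yoshise [10] for monotone problems and by Burke and Xu [3] for P-matrices. Finite termination of Newton-type methods is studied in [9, 11], and identification bounds for a projected gradient method were recently obtained in [14].

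The closest work is that of Xiu and Zhang [15]. For a P-matrix and a nondegenerate solution, they bounded the number of iterations after which a variant of the Burke–Xu method identifies the optimal active set. Theirs is the only earlier proof of this theorem known to us. It imports a bound on the Newton direction from [3] and an error bound from Mathias and Pang [13]. It then constructs an auxiliary path by the implicit function theorem and shows that no difference $x_i-y_i$ changes sign along it. Finally, it shows that the iterates eventually satisfy, and then preserve, the hypothesis of that path argument.

Our proof needs neither the path nor its hypothesis, and it replaces the two imported bounds by a single elementary inequality (Lemma 3.1). That inequality bounds the step length from below, so $\mu$ decreases geometrically. It also bounds the distance to the solution by a multiple of $\mu$, so the signs of the differences $x_i-y_i$ are correct once $\mu$ is small.

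Several ideas used here are not new.

- The constant $\mathcal L$ below, its use in bounding Newton directions, and the line search and neighborhood estimates go back to Burke and Xu [2, 3]. Lemma 3.1 is a form of [3, Lemma 4.4], as quoted in [15], with $1/\mathcal L$ in place of $1+1/\mathcal L$.
- Arguing at the index of the largest product is the method of [13]. Chen and Xiang [5, 6] wrote the residual as a componentwise convex combination of errors, and connected the resulting constant with Newton-type methods.
- Identification through error bounds is the principle of [8], and it enters [15, Lemma 4.3].
- The fact that degenerate indices do not obstruct finite termination is familiar from [9].
- Counting damped Newton steps by a fixed decrease is a standard device [1, Chapters 9 and 10].

Our contribution is the short derivation and the sharper count that it gives. Section 2 states the algorithm. Section 3 proves the basic inequality and a criterion for identification. Section 4 counts the iterations and deduces the theorem of Xiu and Zhang with their constants $\rho$ and $\tau$.

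All norms are maximum norms, $I=\{1,\dots,n\}$, and $\bar J=I\setminus J$. Subvectors and submatrices are written $x_J$ and $M_{JK}$. We put $\log^+t=\max\{0,\log t\}$ and $\log^+0=0$. Apart from calculus, we use only two textbook facts [7, Section 3.3]. If $M$ is a P-matrix, that is, if all its principal minors are positive, then $\max_i u_i(Mu)_i>0$ for every $u\ne0$, and (1.1) has exactly one solution $w^*=(x^*,y^*)$.

## 2. The algorithm

The method uses the Chen–Harker–Kanzow–Smale function

$$\phi(r,s,\mu)=\tfrac12\Big(r+s-\sqrt{(r-s)^2+4\mu^2}\Big).$$

**LEMMA 2.1.** *Let $r,s\in R$ and $\mu>0$, and let $\phi_r,\phi_s$ be the partial derivatives at $(r,s,\mu)$. Then*

(i) *$\phi(r,s,0)=\min\{r,s\}$, and $|\phi(r,s,\mu)-\phi(r,s,\nu)|\le|\mu-\nu|$ for all $\nu\ge0$;*

(ii) *$\phi_r>0$, $\phi_s>0$ and $\phi_r+\phi_s=1$;*

(iii) *$|\phi(r+a,s+b,\mu)-\phi(r,s,\mu)-a\phi_r-b\phi_s|\le (a-b)^2/(8\mu)$ for all $a,b\in R$.*

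*Proof.* Let $g(z)=\sqrt{z^2+4\mu^2}$. This is the Euclidean length of $(z,2\mu)$, so (i) follows from the triangle inequality. The two partial derivatives are $(1\mp g'(r-s))/2$, and $|g'|<1$, which gives (ii). Since $0<g''=4\mu^2/g^3\le1/(2\mu)$, Taylor's formula gives (iii). □

Let $\Phi(w,\mu)\in R^n$ have components $\phi(x_i,y_i,\mu)$, and put

$$\mathcal S=\{(x,y)\mid y=Mx+q\},\qquad \mathcal N(\beta,\mu)=\{w\in\mathcal S\mid \|\Phi(w,\mu)\|\le\beta\mu\}.$$

Fix $\sigma\in(0,1/2]$. A *Newton step* at $(w,\mu)$, with $w\in\mathcal S$, first solves

$$\Delta y=M\Delta x,\qquad \nabla_w\Phi(w,\mu)\,\Delta w=-\Phi(w,\mu) \tag{2.1}$$

for $\Delta w=(\Delta x,\Delta y)$. It then moves to $w+\theta\Delta w\in\mathcal S$, where $\theta$ is the largest of $1,1/2,1/4,\dots$ satisfying

$$\|\Phi(w+\theta\Delta w,\mu)\|\le(1-\sigma\theta)\|\Phi(w,\mu)\|. \tag{2.2}$$

The algorithm also uses $\beta^*=\mathcal L/(2(1+\mathcal L))$, where $\mathcal L$ is the constant of $M$ defined in (3.1).

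**Algorithm** (Xiu and Zhang [15]). Choose any $w\in\mathcal S$ and $\mu_0>0$, and let $\beta_0\ge\max\{1,\|\Phi(w,\mu_0)\|/\mu_0\}$.

**Phase (I).** While $\|\Phi(w,\mu_0)\|>\beta^*\mu_0$, take a Newton step at $(w,\mu_0)$. Call the final point $w^0$, and set

$$\beta=\max\{(1-\sigma)\beta^*,\ \|\Phi(w^0,\mu_0)\|/\mu_0\}.$$

**Phase (II).** For $k=0,1,\dots$, obtain $w^{k+1}$ by a Newton step at $(w^k,\mu_k)$. With $\theta_k$ its step length, set

$$\mu_{k+1}=\big(1-\tfrac12\sigma\beta\theta_k\big)\mu_k. \tag{2.3}$$

**REMARKS**

(1) The algorithm as printed in [15] stops in Phase (II) if $\Phi(w^k,\mu_k)=0$. This equation only says that $w^k$ is on the central path, and the identification theorem fails if one really stops there. For example, take $n=1$, $M=5$, $q=-1$, $w^0=(1,4)$ and $\mu_0=2$. Then $\Phi(w^0,\mu_0)=0$ and $x^0<y^0$, whereas $w^*=(1/5,0)$. We therefore omit the test. At such a point $\Delta w=0$ and $\theta_k=1$, so only $\mu$ changes. The omission alters no iterate of the printed algorithm, so our estimates apply to all of them.

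(2) The exact value of $\mathcal L$ is not needed. The estimates below remain true if $\mathcal L$ is replaced throughout, including in $\beta^*$, by a positive lower bound.

## 3. Identification of the active set

For $w=(x,y)$, put

$$\mathcal A(w)=\{i\mid x_i<y_i\},\qquad \mathcal B(w)=\{i\mid x_i>y_i\}.$$

The two assumptions of [15] are as follows.

**ASSUMPTION (A)** $M$ is a P-matrix.

**ASSUMPTION (B)** The solution is nondegenerate: $x_i^*+y_i^*>0$ for all $i$.

Under (B), the sets $\mathcal A(w^*)$ and $\mathcal B(w^*)$ partition $I$, and $\mathcal A(w^*)$ is the optimal active set $\{i\mid x_i^*=0\}$. With or without (B), define

$$\xi=\min\{|x_i^*-y_i^*| : x_i^*\ne y_i^*\}>0,$$

with $\xi=\infty$ if $w^*=0$. Under (B), this is the number $\sigma_{LCP}$ of [15].

Assume (A) and let $J\subseteq I$. For $v=Mu$, exchange the entries of $u$ and $v$ indexed by $J$ to get

$$a=(v_J,u_{\bar J}),\qquad b=(u_J,v_{\bar J}).$$

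Since $M_{JJ}$ is nonsingular, $u\mapsto a$ is a linear bijection. Hence $b=\mathcal P_J(M)a$ for a unique matrix $\mathcal P_J(M)$, the *principal pivotal transform* of $M$. The constant of Burke and Xu is

$$\mathcal L=\min_{J\subseteq I}\ \min_{\|a\|=1}\ \max_{i}\ a_i\big(\mathcal P_J(M)a\big)_i. \tag{3.1}$$

It is positive by compactness, because $a_ib_i=u_i(Mu)_i$ for all $i$.

**LEMMA 3.1.** *Under Assumption (A), $\mathcal L\le1$. Moreover, let $v=Mu$, and let $f\in R^n$ be such that each $f_i$ lies in the closed interval with endpoints $u_i$ and $v_i$. Then*

$$\|(u,v)\|\le\|f\|/\mathcal L.$$

*Proof.* Take any $u\ne0$, the case $u=0$ being trivial. Put $\delta=\|(u,v)\|$ and $J=\{i : |v_i|>|u_i|\}$. For this $J$ we have $\|a\|=\delta$, so (3.1) gives an index $i$ with

$$u_iv_i=a_ib_i\ge\mathcal L\delta^2.$$

Neither factor exceeds $\delta$ in modulus. Hence $\mathcal L\le1$, and $u_i$ and $v_i$ have the same sign and modulus at least $\mathcal L\delta$. Since $f_i$ lies between them, $|f_i|\ge\mathcal L\delta$. □

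From $\mathcal L\le1$ and $\sigma\le1/2$, we get

$$\mathcal L/8\le(1-\sigma)\beta^*\le\beta\le\beta^*\le1/4. \tag{3.2}$$

Our first application of Lemma 3.1 is an error bound.

**LEMMA 3.2.** *Under Assumption (A), for all $w\in\mathcal S$ and $\mu>0$,*

$$\|(x-y)-(x^*-y^*)\|\le2\|w-w^*\|\le\frac{2}{\mathcal L}\big(\|\Phi(w,\mu)\|+\mu\big).$$

*Proof.* Put $u=x-x^*$ and $v=y-y^*=Mu$. Since $\min\{x_i^*,y_i^*\}=0$, the number

$$f_i=\min\{x_i,y_i\}=\min\{x_i^*+u_i,\ y_i^*+v_i\}$$

lies between $u_i$ and $v_i$. By Lemma 2.1(i), $\|f\|\le\|\Phi(w,\mu)\|+\mu$. Now apply Lemma 3.1. □

We say that $w$ *identifies the solution* if $\mathcal A(w^*)\subseteq\mathcal A(w)$ and $\mathcal B(w^*)\subseteq\mathcal B(w)$. Under (B), this means $\mathcal A(w)=\mathcal A(w^*)$ and $\mathcal B(w)=\mathcal B(w^*)$.

**THEOREM 3.1.** (Identification) *Let Assumption (A) hold.*

(a) *If $w\in\mathcal S$, $\mu>0$ and $\|\Phi(w,\mu)\|+\mu<\mathcal L\xi/2$, then $w$ identifies the solution.*

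(b) *If $w$ identifies the solution and $K=\mathcal B(w)$, then $w^*$ is the unique solution $(\hat x,\hat y)$ of*

$$M_{KK}\hat x_K=-q_K,\qquad \hat x_{\bar K}=0,\qquad \hat y=M\hat x+q. \tag{3.3}$$

*Proof.* (a) By Lemma 3.2, each $x_i-y_i$ differs from $x_i^*-y_i^*$ by less than $\xi$. The two therefore have the same sign whenever the latter is nonzero.

(b) If $i\in K$, then $i\notin\mathcal A(w^*)$, so $y_i^*=0$. If $i\notin K$, then $i\notin\mathcal B(w^*)$, so $x_i^*=0$. Thus $w^*$ satisfies (3.3). Uniqueness holds because $M_{KK}$ is nonsingular. □

## 4. Complexity of the identification

Our second application of Lemma 3.1 is a bound on the step length, which serves both phases.

**LEMMA 4.1.** *Let Assumption (A) hold, and let $w\in\mathcal N(c,\mu)$ with $\mu>0$ and $c\ge\mathcal L/8$. Then the Newton step at $(w,\mu)$ is well defined, and $c\theta\ge\mathcal L^2/8$.*

*Proof.* Write $\Phi=\Phi(w,\mu)$. By Lemma 2.1(ii), the $i$th entry of $\nabla_w\Phi\,\Delta w$ lies between $\Delta x_i$ and $\Delta y_i$. Lemma 3.1 thus gives

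$$\|\Delta w\|\le\|\nabla_w\Phi\,\Delta w\|/\mathcal L\qquad\text{whenever }\Delta y=M\Delta x.$$

So the square system (2.1) is nonsingular, and its solution satisfies $\|\Delta x-\Delta y\|\le2\|\Phi\|/\mathcal L$. For $t\in[0,1]$, Lemma 2.1(iii) and $\|\Phi\|\le c\mu$ give

$$\|\Phi(w+t\Delta w,\mu)\|\le(1-t)\|\Phi\|+\frac{t^2\|\Phi\|^2}{2\mathcal L^2\mu}\le\Big(1-t+\frac{ct^2}{2\mathcal L^2}\Big)\|\Phi\|.$$

As $\sigma\le1/2$, every $t\in(0,1]$ with $ct\le\mathcal L^2$ passes the test (2.2). Hence either $\theta=1$, or $2\theta$ was rejected and $2c\theta>\mathcal L^2$. In both cases $c\theta\ge\min\{c,\mathcal L^2/2\}\ge\mathcal L^2/8$. □

**LEMMA 4.2.** *Under Assumption (A), Phase (I) takes at most $8\beta_0/(\sigma\mathcal L^2)$ steps. In Phase (II), for all $k\ge0$,*

$$w^k\in\mathcal N(\beta,\mu_k),\qquad \mu_k\le\mu_0\exp(-k\sigma\mathcal L^2/16).$$

*Proof.* In Phase (I), apply Lemma 4.1 with $c=\|\Phi(w,\mu_0)\|/\mu_0>\beta^*$. By (2.2), each step lowers this ratio by at least $\sigma c\theta\ge\sigma\mathcal L^2/8$. The ratio is initially at most $\beta_0$ and is never negative. This proves the first claim.

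We have $w^0\in\mathcal N(\beta,\mu_0)$ by the choice of $\beta$. Suppose that $w^k\in\mathcal N(\beta,\mu_k)$. By (3.2), Lemma 4.1 applies with $c=\beta$, so (2.3) gives $\mu_{k+1}\le(1-\sigma\mathcal L^2/16)\mu_k$. Moreover, by Lemma 2.1(i), (2.2) and $\beta\le1$,

$$\|\Phi(w^{k+1},\mu_{k+1})\|\le(1-\sigma\theta_k)\beta\mu_k+\tfrac12\sigma\beta\theta_k\mu_k=\beta\big(1-\tfrac12\sigma\theta_k\big)\mu_k\le\beta\mu_{k+1}.$$

The second claim follows by induction. □

**THEOREM 4.1.** (Complexity of Identification) *Let Assumption (A) hold, and put*

$$N=\frac{8}{\sigma\mathcal L^2}\Big(\beta_0+2\log^+\frac{4\mu_0}{\mathcal L\xi}\Big).$$

*Every iterate of the algorithm of Section 2 that is reached after at least $N$ Newton steps, counting both phases, identifies the solution. It therefore yields $w^*$ through (3.3).*

*Proof.* By Lemma 4.2, such an iterate is a point $w^k$ of Phase (II) with

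$$k\ge\frac{16}{\sigma\mathcal L^2}\log^+\frac{4\mu_0}{\mathcal L\xi},$$

and so $\mu_k\le\mathcal L\xi/4$. Since $\beta<1$, we get $\|\Phi(w^k,\mu_k)\|+\mu_k<2\mu_k\le\mathcal L\xi/2$. Apply Theorem 3.1. □

It remains to compare $N$ with the bound in [15], whose constants are

$$\rho=\beta_0\Big(\frac{1+\mathcal L}{\mathcal L}\Big)^2,\qquad \tau=\frac{\sigma}{16}\,\frac{\beta^*\mathcal L}{(1+\|M\|)^2}\,\xi .$$

**THEOREM 4.2.** (Xiu and Zhang [15, Theorem 4.1], with an explicit constant) *Let Assumptions (A) and (B) hold. After at most*

$$\frac{25}{\sigma}\,\rho\,\log^+\frac{\beta_0\mu_0}{\tau}$$

*Newton steps of the algorithm of Section 2, the current iterate $w$ and all later ones satisfy $\mathcal A(w)=\mathcal A(w^*)$ and $\mathcal B(w)=\mathcal B(w^*)$. The solution $w^*$ is then given by the linear system (3.3).*

*Proof.* By (2.2) and Lemma 4.2, every iterate of either phase satisfies $\|\Phi(w,\mu)\|+\mu\le2\beta_0\mu_0$. So if $4\beta_0\mu_0<\mathcal L\xi$, Theorem 3.1 applies to all iterates, including the starting point.

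Otherwise, put $T=\beta_0\mu_0/\tau$. Since $\tau\le\mathcal L\xi/128$, we have $T\ge32$ and $T\ge4\mu_0/(\mathcal L\xi)$. Therefore

$$\lceil N\rceil\le\frac{8\beta_0+16\log T}{\sigma\mathcal L^2}+1\le\frac{25\beta_0}{\sigma\mathcal L^2}\log T\le\frac{25}{\sigma}\,\rho\log T,$$

and Theorem 4.1 completes the proof. □

For fixed $\sigma$, this is the bound $O(\rho\log(\beta_0\mu_0/\tau))$ of [15]. Theorem 4.1 is stronger in two ways. The width $\beta_0$ is added to the logarithm instead of multiplying it. Also, Assumption (B) is absent, which addresses a question raised at the end of [15]. Without (B), the set $\mathcal A(w^k)$ itself need not become the optimal active set, as $n=1$, $M=1$, $q=0$ shows. The active set is then read from the exact solution given by (3.3).

The local identification results [15, Lemma 3.3 and Theorem 3.1], which rest there on the path argument, were not needed above. They too follow directly from Lemma 3.2.

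**COROLLARY 4.1.** *Let Assumption (A) hold. Suppose that $w^0\in\mathcal N(\beta^*,\mu_0)$ and $0<\mu_0\le\frac12\sigma\beta^*m$, where $m=\min_i|x_i^0-y_i^0|$. Then (B) holds, and every $w\in\mathcal N(\beta^*,\mu)$ with $0<\mu\le\mu_0$ identifies the solution. In particular, all iterates started from $(w^0,\mu_0)$ do so.*

*Proof.* Since $\beta^*\le\mathcal L/2$, we have $\mu_0\le\mathcal Lm/8$. For any such $w$, Lemma 3.2 and $\beta^*\le1/4$ give

$$\|(x-y)-(x^*-y^*)\|\le\frac{5\mu_0}{2\mathcal L}\le\frac{5m}{16}.$$

Taking $w=w^0$ shows that $|x_i^*-y_i^*|\ge11m/16>5m/16$ for all $i$. Thus (B) holds, and $x_i-y_i$ has the sign of $x_i^*-y_i^*$. The last assertion follows from Lemma 4.2, since Phase (I) is empty and $\beta\le\beta^*$. □

Like the bound in [15], ours depends on $1/\mathcal L$, and we make no claim that it is polynomial in the size of the data.
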